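# Short unconditional proofs of two results on the gap inequalities for the max-cut problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** Galli, Kaparis and Letchford showed that, unless $\mathcal{NP}=\mathrm{Co}\,\mathcal{NP}$, some gap inequality for the max-cut problem is not implied by the rounded psd inequalities. We give a short proof that needs no complexity assumption, based on an explicit example with eleven vertices. The same example shows that, for each fixed number $n\ge 11$ of vertices, (i) there are extreme gap inequalities with arbitrarily large coprime $b$-vectors, and (ii) the gap inequalities do not define a polyhedron.

*Keywords:* Max-cut problem, Cutting planes, Gap inequalities

## 1. Introduction

In the *max-cut* problem, one splits the vertices of an edge-weighted graph into two parts so as to maximize the weight of the edges that join the parts. Cutting-plane methods for this problem rely on valid inequalities for the associated polytope (see [5]). The *gap* inequalities of Laurent and Poljak [7] form one of the broadest known classes, and it is natural to ask whether they add anything to the simpler classes that they contain or dominate.

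Galli, Kaparis and Letchford [6] gave two conditional answers. Unless $\mathcal{NP}=\mathrm{Co}\,\mathcal{NP}$, the gap inequalities are not all implied by the *rounded psd* inequalities, and the coefficients of the extreme ones are not polynomially bounded. We prove both statements without the assumption. The proof of the first needs only a congruence modulo 4 and one linear relation among eleven vectors. Our proofs do not rely on any cited result.

Throughout, inequalities that differ by a positive factor are identified, and the inequality $0\le0$ is ignored. A gap inequality is *extreme* if it is not a non-negative linear combination of other gap inequalities.

Section 2 recalls the definitions and the earlier work. Section 3 contains the whole proof of the first statement. Section 4 proves the second, answers a question from [6] on polyhedrality, and ends with two open problems.

## 2. Literature review

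The *cut polytope* $\mathrm{CUT}_n$ is the convex hull of the vectors $x\in\{0,1\}^{\binom n2}$ given by $x_{ij}=(1-z_iz_j)/2$, for $z\in\{\pm1\}^n$ [2]. For a vector $b$ with $n$ entries, put
$$\sigma(b)=\sum_i b_i,\qquad \gamma(b)=\min\{|b^Tz| : z\in\{\pm1\}^n\}.$$
The number $\gamma(b)$ is the *gap* of $b$. The gap inequalities [7] are
$$\sum_{i<j}b_ib_jx_{ij}\le \frac{\sigma(b)^2-\gamma(b)^2}{4}\qquad(b\in\mathbb Z^n),\tag{1}$$
and the rounded psd inequalities (see [5,9]) are
$$\sum_{i<j}c_ic_jx_{ij}\le \frac{\sigma(c)^2-1}{4}\qquad(c\in\mathbb Z^n,\ \sigma(c)\text{ odd}).\tag{2}$$
For integer $b$, the numbers $\gamma(b)$ and $\sigma(b)$ have the same parity. Hence the *gap-1* inequalities, which are those with $\gamma(b)=1$, are all of the form (2). Those with $\sigma(b)=1$ are the *hypermetric* inequalities.

The two main results of [6] are the following.

**Theorem 1** ([6, Theorem 4]). *If all gap inequalities are non-negative linear combinations of rounded psd inequalities, then $\mathcal{NP}=\mathrm{Co}\,\mathcal{NP}$.*

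**Theorem 2** ([6, Theorem 5]). *If $\|b\|_1$ is bounded by a polynomial in $n$ over all extreme gap inequalities, then $\mathcal{NP}=\mathrm{Co}\,\mathcal{NP}$.*

The proof of Theorem 1 in [6], the only earlier one that we know, builds short certificates for a $\mathrm{Co}\,\mathcal{NP}$-complete problem. It combines the hardness of the partition problem, Carathéodory's theorem, a reduction from rounded psd to hypermetric inequalities [9], and the bound of Avis and Grishukhin [1] on extreme hypermetric inequalities. It exhibits no inequality and no value of $n$. We show instead that the hypotheses of Theorems 1 and 2 are false, which implies both theorems.

Some of our ingredients are known. The congruence in Lemma 1 appears in the work of Deza and Grishukhin [4] on *odd systems* of vectors. Our eleven vectors are taken from the classical system of 28 equiangular lines in $\mathbb R^7$ (see [8]). That system corresponds to the Gosset polytope, which is known to yield fractional vertices of the polytope defined by (2) [3]. In Section 4 we use the standard method of comparing cuts at which an inequality is tight (see [5]). What we add is the gap inequality that cuts off such a fractional point, and the one-parameter family containing it.

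## 3. On the strength of the rounded psd inequalities

We start with a source of points that satisfy (2).

**Lemma 1.** *Let $v_1,\dots,v_n$ be vectors of squared length 3 whose inner products are odd integers, and put $x^*_{ij}=(3-v_i^Tv_j)/6$. Then, for all $c\in\mathbb Z^n$,*
$$\sum_{i<j}c_ic_jx^*_{ij}=\frac{\sigma(c)^2}{4}-\frac1{12}\Big\|\sum_i c_iv_i\Big\|^2,\tag{3}$$
*and $x^*$ satisfies every rounded psd inequality.*

**Proof.** Expanding the squares gives
$$\Big\|\sum_i c_iv_i\Big\|^2=3\sigma(c)^2-2\sum_{i<j}c_ic_j\,(3-v_i^Tv_j),$$
which is (3). Each $3-v_i^Tv_j$ is even, so for odd $\sigma(c)$ the squared norm is congruent to 3 modulo 4. Being non-negative, it is at least 3, and (3) gives (2). □

Our main result follows.

**Theorem 3.** *For every $n\ge11$, some point satisfies all rounded psd inequalities but violates the gap inequality of*
$$b=(4,4,4,4,4,\,6,6,6,6,\,19,21,\,0,\dots,0).$$
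*In particular, this gap inequality is not a non-negative linear combination of rounded psd inequalities.*

**Proof.** We have $\sigma(b)=84$. If the entries could be split into two parts of sum 42, then the two odd entries would lie in the same part. The other entries of that part would sum to 2, which is impossible. So $\gamma(b)\ne0$, and by parity $\gamma(b)\ge2$.

Let $f_0,\dots,f_6$ be an orthonormal basis of $\mathbb R^7$. Attach vectors to the non-zero entries of $b$ as follows.

| Entries of $b$ | Vectors |
|---|---|
| $4,4,4,4$ | $f_0-\sqrt2\,f_k\quad(k=1,\dots,4)$ |
| $4$ | $-(f_1+\dots+f_6)/\sqrt2$ |
| $6,6,6,6$ | $f_0+\sqrt2\,f_k\quad(k=1,\dots,4)$ |
| $19$ | $-f_0-\sqrt2\,f_5$ |
| $21$ | $-f_0+\sqrt2\,f_5$ |

Call these $v_1,\dots,v_{11}$, and let $v_i=v_1$ for $i>11$. All have squared length 3, and any two different ones have inner product $\pm1$. Hence the point $x^*$ of Lemma 1 satisfies all rounded psd inequalities.

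In $\sum_i b_iv_i$, the coefficient of $f_0$ is $16+24-19-21=0$, and that of each of $f_1,\dots,f_5$ is $2\sqrt2-4/\sqrt2=0$. What remains is $-2\sqrt2\,f_6$, of squared length 8. By (3),
$$\sum_{i<j}b_ib_jx^*_{ij}=\frac{\sigma(b)^2}{4}-\frac23>\frac{\sigma(b)^2}{4}-1\ge\frac{\sigma(b)^2-\gamma(b)^2}{4}.\qquad\square$$

This proves Theorem 1. It also removes the complexity assumption from [6, Corollary 1].

**Corollary 1.** *For every $n\ge 11$, the gap-1 inequalities do not imply all gap inequalities.*

## 4. On extreme gap inequalities

We now turn to Theorem 2. Fix $n\ge11$ and let the two largest entries of our example vary:
$$b(t)=(4,4,4,4,4,\,6,6,6,6,\,t-1,\,t+1,\,0,\dots,0).$$
For $c\in\mathbb R^n$, define a non-negative function on $\{\pm1\}^n$ by
$$F_c(z)=(c^Tz)^2-\gamma(c)^2.$$
This is four times the slack of the inequality (1) for $c$, after the substitution $x_{ij}=(1-z_iz_j)/2$. Linear combinations of gap inequalities therefore correspond to linear combinations of these functions. Note that $F_{\lambda c}=\lambda^2F_c$, and that the coefficient of $z_iz_j$ in $F_c$ is $2c_ic_j$.

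Call $\{1,\dots,5\}$ and $\{6,\dots,9\}$ the two *blocks*. The *type* of $z$ is the pair $(p,q)$ of sums of its entries over the two blocks. Let $R$ be the set of all $z$ with $z_{10}=-1$, $z_{11}=1$ and type
$$(-1,0),\quad(3,-2),\quad(-3,2)\quad\text{or}\quad(5,-4).$$
On $R$ we have $b(t)^Tz=4p+6q+2=\pm2$, whatever the value of $t$. We need two lemmas.

**Lemma 2.** *If $19\le t\le21$, then $\gamma(b(t))=2$.*

**Proof.** The number $r=4p+6q$ is a multiple of 4, since $q$ is even. Moreover, either $r=-44$ or $r\ge-36$. If $z_{10}\ne z_{11}$, then $b(t)^Tz=r\pm2$ has absolute value at least 2. Otherwise, replacing $z$ by $-z$ if necessary, we have $b(t)^Tz=r+2t$, which is at most $-2$ or at least 2. The absolute value 2 is attained on $R$. □

**Lemma 3.** *Let $c\in\mathbb R^n$, and suppose that $|c^Tz|$ is constant on $R$. Then either $c_1c_2=c_6c_7$, or $c$ is a non-zero multiple of $b(s)$ for some real $s$.*

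**Proof.** First let $n=11$, and put $\mu=c_{11}-c_{10}$.

Suppose that $c_i\ne c_j$ for some $i,j$ in the same block. If $z\in R$ and $z_i\ne z_j$, then exchanging $z_i$ and $z_j$ gives another member of $R$. Comparing the two values of $|c^Tz|$ yields
$$\sum_{k\ne i,j}c_kz_k=0.\tag{4}$$
In type $(-1,0)$, any two further indices from a common block can also be given opposite signs. Exchanging these in (4) shows that, apart from $c_i$ and $c_j$, the vector $c$ is constant on each block, with values $\alpha$ and $\beta$, say. Each of the first three types allows $z_i\neq z_j$, so (4) gives
$$-\alpha+\mu=0,\qquad \pm(3\alpha-2\beta)+\mu=0.$$
Thus $\alpha=\beta=0$. We may assume that $c_i\ne0$. Repeating the argument with a third index of the block in place of $j$ shows that $c_j=0$. Hence $c_1c_2=c_6c_7=0$.

Otherwise, $c$ takes constant values $\alpha$ and $\beta$ on the two blocks, and
$$|\mu-\alpha|=|\mu+(3\alpha-2\beta)|=|\mu-(3\alpha-2\beta)|=|\mu+5\alpha-4\beta|.$$
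If $\mu=0$, then $\alpha,\ 3\alpha-2\beta,\ 5\alpha-4\beta$ is an arithmetic progression with constant absolute value, so $\alpha=\beta$ and $c_1c_2=c_6c_7$. If $\mu\ne0$, then $3\alpha=2\beta$ and $|\mu-\alpha|=|\mu|$. So either $\alpha=\beta=0$, or $\alpha=2\mu$ and $\beta=3\mu$. In the latter case $c=(\mu/2)\,b(s)$ with $s=(c_{10}+c_{11})/\mu$.

Finally, let $n>11$. If $c_k=0$ for all $k>11$, the above applies directly. If $c_k\neq0$ for some $k>11$, then changing the sign of $z_k$ shows that $c^Tz-c_kz_k$ vanishes on $R$. Averaging over $z_{12},\dots,z_n$, so does $\sum_{i\le11}c_iz_i$. The case $n=11$ then gives $c_1c_2=c_6c_7$, because $b(s)^Tz\ne0$ on $R$. □

These lemmas lead to our second result.

**Theorem 4.** *Let $n\ge11$ and $19\le t\le21$. If $F_{b(t)}=\sum_k\lambda_kF_{c^k}$ is a finite sum with $\lambda_k>0$ and $c^k\in\mathbb R^n$, then every $F_{c^k}$ is a non-negative multiple of $F_{b(t)}$.*

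**Proof.** By Lemma 2, $F_{b(t)}$ vanishes on $R$. Hence so does each $F_{c^k}$, and Lemma 3 applies to each $c^k$. Let $I$ be the set of $k$ for which $c^k$ is a non-zero multiple of some $b(s_k)$. After rescaling, $c^k=b(s_k)$ for $k\in I$, and $\gamma(c^k)=2$ since $F_{c^k}$ vanishes on $R$.

Consider the coefficient of $z_6z_7$ minus that of $z_1z_2$. It equals 40 in every $F_{b(s)}$, and 0 in $F_{c^k}$ for $k\notin I$. Therefore $\sum_{k\in I}\lambda_k=1$.

Now evaluate the inequality $F_{b(t)}\ge\sum_{k\in I}\lambda_kF_{b(s_k)}$ at points with $z_{10}=z_{11}=1$ and $z_1=\dots=z_9$. This gives
$$(r+2t)^2-\sum_{k\in I}\lambda_k(r+2s_k)^2\ge0$$
for $r=\pm44$. The left-hand side is affine in $r$, so the inequality also holds for $r=-2t\in[-44,44]$. It then reads $\sum_{k\in I}\lambda_k(s_k-t)^2\le0$. Thus $s_k=t$ for all $k\in I$, and the remaining functions $F_{c^k}$ must be zero. □

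**Corollary 2.** *For each fixed $n\ge11$, there are infinitely many extreme gap inequalities. In particular, no function of $n$ bounds $\|b\|_1$ over the extreme gap inequalities, even if the entries of $b$ are required to be coprime.*

**Proof.** For each rational $t\in[19,21]$, scale $b(t)$ to a vector of coprime integers. Its gap inequality is extreme by Theorem 4. Different values of $t$ give different inequalities, since the coefficients of $x_{1,10}$ and $x_{1,2}$ are in the ratio $(t-1)/4$. Only finitely many integer vectors lie below any given norm. □

This proves Theorem 2. As a by-product, we can answer a question raised at the end of [6].

**Corollary 3.** *For $n\ge11$, the set $P_n$ of points satisfying all gap inequalities is not a polyhedron.*

**Proof.** Regard each $F_c$ as an affine function of $x$, and let $K$ be the convex cone generated by the $F_c$ with $c\in\mathbb R^n$. By scaling and continuity, $P_n$ is the set on which all members of $K$ are non-negative.

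We claim that $K$ is closed. Suppose that $|c_i|>\|c\|_1/2$ for some $i$, and assume without loss of generality that $c_i>0$. For $j\ne i$ with $c_j\neq0$, put $u_j=z_i+\operatorname{sgn}(c_j)z_j$. Then $c^Tz=\gamma(c)z_i+\sum_j|c_j|u_j$ and $2z_iu_j=u_j^2$, so
$$F_c=\gamma(c)\sum_j|c_j|u_j^2+\sum_{j,k}|c_jc_k|\,u_ju_k.$$
Each $u_j^2$, and each $2u_ju_k$ with $j\ne k$, equals $F_d$ for some $d\in\{0,\pm1\}^n$ with two or three non-zero entries. Hence $K$ is generated by the $F_c$ with $\|c\|_1=1$ and $\|c\|_\infty\le1/2$. These form a compact set of non-zero functions that are non-negative on $\{\pm1\}^n$. Their convex hull is therefore compact and avoids 0, which proves the claim.

The cone $K$ also contains the constant $4=(z_1+z_2)^2+(z_1-z_2)^2$, and $P_n$ is non-empty. By the separation theorem for closed cones, $K$ consists of all affine functions that are non-negative on $P_n$. If $P_n$ were a polyhedron, then Farkas' lemma would show that $K$ is finitely generated, and hence generated by finitely many $F_c$. By Theorem 4, each $F_{b(t)}$ with $19\le t\le21$ would be a multiple of one of these. This is impossible, as no two of the $F_{b(t)}$ are proportional. □

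Two questions remain. One is the least $n$ for which the rounded psd inequalities fail to imply the gap inequalities. It is at most 11, and it is at least 7 because (2) describes $\mathrm{CUT}_n$ for $3\le n\le6$ (see [5]). The other is the conjecture of Laurent and Poljak [7] that every facet-defining gap inequality has gap 1. Our examples do not settle it: for $19<t<21$, the proof of Lemma 2 shows that every tight cut has $x_{10,11}=1$, so these inequalities do not define facets of $\mathrm{CUT}_n$.

## References

[1] D. Avis, V.P. Grishukhin, A bound on the $k$-gonality of facets of the hypermetric cone and related complexity problems, Comput. Geom. 2 (1993) 241–254.

[2] F. Barahona, A.R. Mahjoub, On the cut polytope, Math. Program. 36 (1986) 157–173.

[3] M. Deza, M. Dutour Sikirić, The hypermetric cone on 8 vertices and some generalizations, arXiv:1503.04554, 2015.

[4] M. Deza, V.P. Grishukhin, Odd systems of vectors and related lattices, Report LIENS-94-5, École Normale Supérieure, Paris, 1994.

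[5] M.M. Deza, M. Laurent, Geometry of Cuts and Metrics, Springer, Berlin, 1997.

[6] L. Galli, K. Kaparis, A.N. Letchford, Complexity results for the gap inequalities for the max-cut problem, Oper. Res. Lett. 40 (2012) 149–152.

[7] M. Laurent, S. Poljak, Gap inequalities for the cut polytope, European J. Combin. 17 (1996) 233–254.

[8] P.W.H. Lemmens, J.J. Seidel, Equiangular lines, J. Algebra 24 (1973) 494–512.

[9] A.N. Letchford, M.M. Sørensen, Binary positive semidefinite matrices and associated integer polytopes, Math. Program. 131 (2012) 253–271.
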